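# Causal Discovery from Misclassified Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning the graph of a discrete Bayesian network when every variable is recorded with errors of unknown rate. Such errors destroy the conditional independences on which structure learning relies. We show that these independences can still be tested, without estimating the errors, through the singularity of a matrix built from pairs of records. If the misclassification matrix of each variable is known up to one parameter, the test recovers every d-separation statement, for every graph and almost all conditional probability tables, even with hidden confounders. For binary variables the condition is sharp: any known algebraic relation between the sensitivity and the specificity of each variable is enough, and a single variable without such a relation defeats every method. For fully observed networks of bounded in-degree with randomly perturbed tables, the resulting algorithm has polynomial time and sample complexity.

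**Keywords:** Causal discovery; Bayesian networks; measurement error; conditional independence; identifiability.

## 1 Introduction

Constraint-based algorithms for causal discovery read a graph from the conditional independences of the data. In applications, the variables are often diagnoses, survey answers or outputs of classifiers, and each is wrong with some unknown probability. Conditioning on the recorded value of a variable is then not the same as conditioning on its true value. Two effects of a common cause remain dependent given a noisy record of that cause, and standard algorithms converge to a graph with spurious edges.

The errors can be inverted if their rates are known, and the rates can be learned if each variable is measured several times. The hard case is that of one measurement per variable and unknown rates. It has been studied for linear models, for trees and for dropout noise. For general discrete networks it has, to our knowledge, remained open whether the Markov equivalence class is identifiable, even for binary variables under symmetric flips.

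In this paper, we answer this question by comparing two independent records. To each variable we attach a matrix-valued function of its two recorded values, which we call an *agreement kernel*. Whenever the two true values differ, the mean of this function annihilates a certain vector. The vector depends on the unknown error rates, but the kernel does not. A conditional independence between the true variables therefore forces an observable matrix to be singular.

We prove the following guarantees.

- Every one-dimensional semialgebraic family of misclassification matrices, over any finite alphabet, has an agreement kernel (Theorem 1).
- For every graph, possibly with hidden variables, and almost all tables, the observable matrix is singular exactly when d-separation holds (Theorem 2).
- Without hidden variables, and for bounded in-degree, the equivalence class can be learned in polynomial time in a smoothed model, with no faithfulness assumption (Theorem 3).
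- For binary variables, the equivalence class of every graph is identifiable if and only if no variable has a two-dimensional family of possible error rates (Theorem 4).

Section 2 reviews earlier work, and Section 3 introduces the model and the test. The guarantees are stated in Section 4 and the converse in Section 5. Section 6 concludes. The theorems are proved in the Appendix.

## 2 Related Work

Without noise, the PC and FCI algorithms recover the equivalence class from an independence oracle [27, 30]. Meek [21] showed that almost all discrete networks have no independences other than those implied by their graph. Finite-sample guarantees usually assume a quantitative form of this property, which is restrictive [28].

Most of the theory of causal discovery under measurement error concerns linear models. Zhang et al. [31] give identifiability conditions based on factor analysis and non-Gaussianity, and Dai, Spirtes and Zhang [7] recover an ordered grouping of the variables. Blom et al. [1] and Sajadi [26] work with bounds on the effect of the errors.

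When the noise mechanism is known, it can be inverted. This has been done for causal effects [19], for directed models [16, 25] and for Ising models [15]. Unknown mechanisms can be handled with several measurements of the same variable [8, 19]. Miao, Geng and Tchetgen Tchetgen [22] test a causal null hypothesis through a proxy of the confounder, under rank conditions on the other variables.

The closest works treat discrete data with unknown error rates. Liu, Constantinou and Guo [20] give a heuristic for removing spurious edges. Dai et al. [6] show that, under dropout, independences can be tested after deleting the records in which a conditioning variable is zero. This relies on the other recorded values being trustworthy, and our second example below is a version of it. Bresler, Mossel and Sly [3] show that unknown flips can make a path and a triangle indistinguishable. Trees can be recovered up to exchanges of leaves with their neighbours [5, 18]. Under symmetric flips, both ambiguities do occur for Ising models without external field. Theorem 2, which uses moments of order higher than two, confines them to a null set of tables.

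Our proofs borrow several classical devices. The use of two independent copies goes back to work on correlation inequalities [14]. The kernels are determinantal resultants in the style of Sylvester [13]. Theorem 2 follows Meek's polynomial argument, with a parity construction of the kind used to prove the completeness of d-separation [12]. That only local dependences are needed to find adjacencies and orient triples was observed by Ramsey, Zhang and Spirtes [24].

## 3 Model and Algorithm

### 3.1 Model

Let $G$ be a directed acyclic graph. Each vertex $v$ carries a variable $X_v\in\{0,\dots,q_v-1\}$, with $q_v\ge 2$, and
$$
\mathbb P(X=x)=\prod_v \tau_v(x_v\mid x_{\mathrm{pa}(v)}).
$$
We call $\tau_v$ the *table* of $v$. "Almost all tables" refers to Lebesgue measure on the corresponding product of simplices.

A set $V$ of $n\ge3$ vertices is observed, and the others are hidden. For $u\in V$ we see a record $Y_u$ in the same alphabet as $X_u$. The records are independent given $X$, with
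$$
\mathbb P(Y_u=y\mid X)=K_u(X_u,y).
$$
The *channel* $K_u$ is an invertible stochastic matrix. We do not know it, but we know a family $\mathcal C_u$ of channels that contains it. For a binary channel we write $\mu_x=K(x,1)$, so that $\mu_1$ is the sensitivity and $1-\mu_0$ the specificity. Invertibility means $\mu_0\neq\mu_1$.

**Assumption 1.** Each $\mathcal C_u$ is a semialgebraic set of dimension at most one.

For instance, $\mathcal C_u$ may consist of the invertible matrices $(1-\varepsilon)I+\varepsilon Q$, with a known confusion pattern $Q$ and an unknown rate $\varepsilon$. The families and the rates may differ between variables.

An inner vertex of a path is a *collider* if both of its path edges point to it. A path between $a$ and $b$ is *active* given a set $A$, containing neither $a$ nor $b$, if its non-colliders are outside $A$ and each collider has a directed path, possibly of length zero, to $A$. If no path is active, $A$ *d-separates* $a$ and $b$, and then $X_a\perp X_b\mid X_A$ [12].

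Two graphs are *Markov equivalent* if they have the same d-separations. This holds if and only if they have the same skeleton and the same *v-structures*, that is, triples $a\to c\leftarrow b$ with $a,b$ non-adjacent [29].

### 3.2 Agreement kernels

Let $(X',Y')$ be an independent copy of $(X,Y)$. Consider first a binary variable flipped with probability $\varepsilon$. Then
$$
\mathbb E[Y_u+Y'_u-1\mid X,X']=(1-2\varepsilon)(X_u+X'_u-1),
$$
which is zero when $X_u\ne X'_u$, whatever the value of $\varepsilon$. On average, the weight $Y_u+Y_u'-1$ thus retains only the pairs of records whose true values agree. This is a substitute for conditioning on $X_u$. For general families we need matrix weights.

Let $W(y,y')=W(y',y)$ be a complex $m\times m$ matrix for each pair of letters. For $p,p'\in\mathbb R^q$, put
$$
W(p,p')=\sum_{y,y'}p_y\,p'_{y'}\,W(y,y').
$$
Let $\mathcal H$ be the set of vectors of $\mathbb R^q$ whose entries sum to one. We say that $W$ is an *agreement kernel* of size $m$ for a family $\mathcal C$ if:

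**(K1)** For each $K\in\mathcal C$, there is a vector $\xi\neq0$ such that $W(K(x,\cdot),K(x',\cdot))\,\xi=0$ for all $x\ne x'$.

**(K2)** There are $p,r\in\mathcal H$ such that $W(p,p)$ and $W(p,p)-W(r,r)$ are invertible.

The first property will make the test valid, and the second will give it power.

### 3.3 Examples

In the three binary examples, we identify $p\in\mathcal H$ with its coordinate $p_1$.

*Symmetric flips.* If $\mu_0+\mu_1=1$, take $W(y,y')=y+y'-1$.

*Known sensitivity or known specificity.* If $\mu_0=c$ or $\mu_1=c$, take $W(y,y')=(y-c)(y'-c)$.

*Any other linear relation.* If $\alpha\mu_0+\beta\mu_1=c$ with $\alpha\beta\ne0$, take
$$
W(y,y')=\begin{pmatrix}\alpha(y+y')-c&(\alpha-\beta)yy'\\ \beta-\alpha&\beta(y+y')-c\end{pmatrix}.
$$
Then (K1) holds with $\xi=(-\mu_0,1)^\top$. The two determinants in (K2) are $((\alpha+\beta)p-c)^2$ and $4\alpha\beta(p-r)^2$. The first vanishes identically only for the relation $\mu_0=\mu_1$, which no channel satisfies.

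*Uniform errors on $q\ge3$ letters.* Suppose the true value is replaced by a uniform letter with unknown probability $\varepsilon<1$. For $i=1,2$, let row $i$ of $W(y,y')$ be
$$
\big(\mathbf 1_{y=y'=i}-\mathbf 1_{y=y'=0},\ \ \mathbf 1_{y=i}+\mathbf 1_{y'=i}-\mathbf 1_{y=0}-\mathbf 1_{y'=0}\big).
$$
Its product with $\xi=(1,-\varepsilon/q)^\top$ is $f_i(y)f_i(y')-f_0(y)f_0(y')$, where $f_i(y)=\mathbf 1_{y=i}-\varepsilon/q$. Since $f_i(Y)$ has conditional mean zero unless $X=i$, (K1) holds. For (K2), we have $\det W(p,p)=2(p_1-p_0)(p_2-p_0)(p_1-p_2)$, and $W(r,r)=0$ for uniform $r$.

### 3.4 Kernel-based algorithm

From now on, $W_u$ is an agreement kernel for $\mathcal C_u$, of size $m_u\le m$. We scale it so that each $W_u(y,y')$ has operator norm at most one.

#### Test matrix

Let $D_a=\mathbf 1\{Y_a=1\}-\mathbf 1\{Y'_a=1\}$. For distinct $a,b\in V$ and $A\subset V\setminus\{a,b\}$, define
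$$
M(a,b\mid A)=\mathbb E\Big[D_aD_b\bigotimes_{u\in A}W_u(Y_u,Y'_u)\Big],\tag{1}
$$
where $\otimes$ is the Kronecker product and the empty product is $1$. This matrix depends only on the law of the records.

**Proposition 1.** If $X_a\perp X_b\mid X_A$, then $M(a,b\mid A)$ is singular.

**Proof.** Let $\xi_u$ be the vector given by (K1) for the true channel $K_u$, and let $\xi=\bigotimes_{u\in A}\xi_u\ne0$. Put $g_v(x)=K_v(x,1)$.

Given $(X,X')$, the factors in (1) are independent. The conditional mean of $D_v$ is $g_v(X_v)-g_v(X'_v)$. That of $W_u(Y_u,Y'_u)\xi_u$ is zero if $X_u\ne X'_u$, and is some vector $w_u(s)$ if $X_u=X'_u=s$. Hence
$$
M(a,b\mid A)\,\xi=2\sum_{s}\mathbb P(X_A=s)^2\,\mathrm{Cov}\big(g_a(X_a),g_b(X_b)\mid X_A=s\big)\bigotimes_{u\in A}w_u(s_u),
$$
where $s$ ranges over the values of $X_A$ of positive probability. Every covariance is zero. $\square$

#### Estimator

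Split $2t$ independent records into $t$ pairs, and let $\hat M$ be the empirical version of (1). We write $\sigma(\cdot)$ for the smallest singular value.

**Proposition 2.** If $M=M(a,b\mid A)$ has size at most $N$, then with probability at least $1-\delta$,
$$
|\sigma(\hat M)-\sigma(M)|\le\eta(\delta):=\sqrt{N/t}\,\Big(1+\sqrt{2\log(1/\delta)}\Big).
$$

**Proof.** Each term of the average has Frobenius norm at most $\sqrt N$. Thus $\mathbb E\|\hat M-M\|_F\le\sqrt{N/t}$, and changing one pair changes $\|\hat M-M\|_F$ by at most $2\sqrt N/t$. McDiarmid's inequality gives $\|\hat M-M\|_F\le\eta(\delta)$ with probability at least $1-\delta$. Finally, $\sigma$ is 1-Lipschitz for this norm. $\square$

Rejecting when $\sigma(\hat M)>\eta(\delta)$ is therefore a test of $X_a\perp X_b\mid X_A$ of level $\delta$. This holds for every sample size, every law of $X$ and all channels in the given families.

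#### Algorithm

Suppose there is no hidden variable and all in-degrees are at most $d$. Let $N=m^d$ and $\eta=\eta(\delta/n^{d+2})$.

1. For each pair $\{a,b\}$, search for a set $A_{ab}\subset V\setminus\{a,b\}$ of size at most $d$ with $\sigma(\hat M(a,b\mid A_{ab}))\le\eta$. Join $a$ and $b$ if there is none.
2. For each resulting path $a-c-b$ with $a,b$ not joined, declare a v-structure if $c\notin A_{ab}$.

## 4 Performance guarantees

### 4.1 Identifiability

The examples of Section 3.3 are instances of a general fact.

**Theorem 1.** Every semialgebraic family of channels of dimension at most one has an agreement kernel.

The next result is a converse to Proposition 1. It places no restriction on the graph or on the hidden variables.

**Theorem 2.** Fix $G$, agreement kernels $W_u$ and channels $K_u\in\mathcal C_u$. For almost all tables, and for all distinct $a,b\in V$ and $A\subset V\setminus\{a,b\}$,
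$$
\det M(a,b\mid A)=0\iff A\text{ d-separates }a\text{ and }b.
$$

**Corollary 1.** Under Assumption 1, for every graph, all channels $K_u\in\mathcal C_u$ and almost all tables, the d-separations among observed variables can be read from the law of the records. They are recovered from $2t$ records with probability tending to one as $t\to\infty$.

The last claim follows from Proposition 2 with $\delta=1/t$. Without hidden variables, we obtain the Markov equivalence class of $G$. With hidden variables, FCI returns the same partial ancestral graph as it would with error-free data.

Selection bias is covered too. Suppose records are kept only when the binary variables of a hidden set $S$ all equal one. Give these variables the identity channel and the kernel $yy'$. The matrix (1) of the selected population is then a positive multiple of $M(a,b\mid A\cup S)$, to which Theorem 2 applies.

### 4.2 Accuracy of the estimation

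We return to the setting of the algorithm, where out-degrees may be unbounded. A dependence carried by a long path can be exponentially weak, but the algorithm does not need to detect it.

Call a triple $(a,b,A)$ with $|A|\le d$ *short* if one of the following holds:

- $a$ and $b$ are adjacent;
- there is a path $a-c-b$ on which $c$ is a non-collider outside $A$;
- there is a path $a\to c\leftarrow b$ with $c\in A$.

Let $\gamma$ be the minimum of $\sigma(M(a,b\mid A))$ over short triples. By Theorem 2, $\gamma>0$ for almost all tables.

We call random tables *$\rho$-smooth* if they are independent across vertices and each has density at most $\rho$ with respect to the uniform law. This covers uniform priors, as well as small uniform perturbations of adversarially chosen tables. We write $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix.

**Theorem 3.** Let $\delta\in(0,1)$.

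(i) If $t\ge24N\gamma^{-2}\log(n^{d+2}/\delta)$, the algorithm returns the skeleton and the v-structures of $G$ with probability at least $1-\delta$.

(ii) Let the alphabets have size at most $q$ and the kernels come from a fixed finite list. Fix $G$ and channels $K_u\in\mathcal C_u$ with $\|K_u^{-1}\|_\infty\le1/\theta$, and draw $\rho$-smooth tables. Then, for all $\varepsilon>0$,
$$
\mathbb P(\gamma\le\varepsilon)\le C\,n^{d+2}\,\varepsilon^{1/(4N)},
$$
where $C$ depends only on $d,q,\rho,\theta$ and the list of kernels.

**Corollary 2.** In the setting of (ii), the algorithm returns the Markov equivalence class with probability at least $1-2\delta$, over the tables and the records, as soon as
$$
t\ge C'\,(n^{d+2}/\delta)^{8N}\log(n/\delta),
$$
where $C'$ depends on the same quantities as $C$.

### 4.3 Complexity

The kernels depend only on the families $\mathcal C_u$ and are fixed in advance. The algorithm maintains at most $n^{d+2}$ running averages of matrices of size at most $N$. For fixed $d$ and $m$, it makes one pass over the records and uses $O(n^{d+2}t)$ arithmetic operations.

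In the smoothed model, time and sample size are thus polynomial in $n$ and $1/\delta$. For symmetric binary flips, known sensitivities or known specificities, we have $N=1$, and the exponent of $n$ is $O(d)$. For the other kernels of Section 3.3, our bound on the exponent is $O(d\,2^d)$.

## 5 Unconstrained Channels

We now show that Assumption 1 cannot be weakened for binary data. Let all $n\ge3$ variables be binary and observed.

We say that the families $(\mathcal C_u)_{u\in V}$ *allow identification* if there is a Borel map $\Psi$, from laws of $Y$ to Markov equivalence classes, with the following property. For every graph $G$ on $V$ and all channels $K_u\in\mathcal C_u$, the map returns the class of $G$ for almost all tables.

**Theorem 4.** Let each $\mathcal C_u$ be a non-empty semialgebraic subset of $\{(\mu_0,\mu_1)\in[0,1]^2:\mu_0\ne\mu_1\}$. These families allow identification if and only if none of them has an interior point.

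Thus an exact relation between the two error rates is enough, however wide the range of rates it allows. Confining both rates of a single variable to small intervals is not, even if all other variables are recorded without error.

## 6 Conclusion

One unknown error parameter per variable causes no loss of identifiability in discrete causal discovery. For almost all tables, every d-separation can be read from the misclassified records, with or without hidden variables. For binary variables, this is exactly the amount of uncertainty that can be tolerated on all graphs.

Two questions remain. We do not know whether the exponent in Corollary 2 can be made linear in $d$ for matrix kernels. We have also addressed only the graph, and it would be useful to determine which error rates and causal effects are identified along with it.

## A Proof of Theorem 1

### A.1 Outline

The proof has three steps.

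1. We replace the family by a projective curve. To each of its points we attach a space of scalar weights that retain only agreeing pairs.
2. We find $p$ and $r$ such that neither $pp^\top$ nor $pp^\top-rr^\top$ is orthogonal to any of these spaces.
3. We eliminate the point of the curve, as in the construction of resultants [10, 13].

We use three standard facts.

- A semialgebraic set has the same dimension as its Zariski closure [2, §2.8].
- An irreducible projective curve is the image of a smooth projective curve $\Gamma$ under a birational morphism [11]. A morphism from a non-empty open subset of $\Gamma$ to a projective variety extends to $\Gamma$ [17, I.6.8].
- Let $\mathcal F$ be a coherent sheaf on $\Gamma$. Every sufficiently high power $H$ of a very ample line bundle satisfies $H^1(\mathcal F\otimes H)=0$ [17, III.5.2]. The sections of such an $H$ have no common zero.

### A.2 Intermediate results

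The family $\mathcal C$ is covered by finitely many irreducible complex curves in the affine space $\{K:K\mathbf 1=\mathbf 1\}$, each containing an invertible matrix. An isolated point can be placed on a line.

It suffices to build a kernel for the part of $\mathcal C$ on each curve and take the block-diagonal sum. Indeed, (K1) is preserved by padding $\xi$ with zeros. Property (K2) is preserved because a product of non-zero polynomials on $\mathcal H^2$ is non-zero.

Fix one curve, and let $\Gamma$ be its smooth projective model. The points of the curve are values $K(z)$ of a matrix of rational functions on $\Gamma$. Let $B\subset\Gamma$ be the finite set of poles of $K$ and zeros of $\det K$. For $z\notin B$, let $f_x(z)$ be column $x$ of $K(z)^{-1}$. Then
$$
K(z)(x',\cdot)\cdot f_x(z)=\mathbf 1\{x=x'\},\qquad \sum_xf_x(z)=\mathbf 1.\tag{2}
$$

Let $L_z$ be the span of the $q$ matrices $f_x(z)f_x(z)^\top$. It is a $q$-dimensional space of symmetric matrices. The map $z\mapsto L_z$ into the Grassmannian extends to all of $\Gamma$, and so defines a vector bundle $L$. We use the bilinear pairing $\langle g,\Delta\rangle=\sum_{y,y'}g_{yy'}\Delta_{yy'}$.

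**Lemma 1.** There are $p,r\in\mathcal H$ such that, for every $z\in\Gamma$, neither $\Delta_1=pp^\top$ nor $\Delta_2=pp^\top-rr^\top$ is orthogonal to $L_z$.

**Proof.** Since $q\ge2$, for each $z\in B$ we can choose $g_z\in L_z$ that is not a multiple of $\mathbf 1\mathbf 1^\top$. The function $p\mapsto p^\top g_zp$ is not constant on $\mathcal H$. Otherwise homogeneity would give $p^\top g_zp=c(\mathbf 1^\top p)^2$ for all $p$, and so $g_z=c\mathbf 1\mathbf 1^\top$.

Fix $z_0\notin B$. Choose $p\in\mathcal H$ such that $p^\top g_zp\ne0$ for all $z\in B$, and such that $\sum_{x\in I}p\cdot f_x(z_0)\ne0$ for every non-empty set of letters $I$. This excludes only the zeros of finitely many non-zero polynomials on $\mathcal H$.

For $z\in B$, we have $\langle g_z,\Delta_1\rangle\neq0$. For $z\notin B$, the numbers $p\cdot f_x(z)$ sum to one by (2), so one of their squares is non-zero. This proves the claim for $\Delta_1$.

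Now let $r\in\mathcal H\setminus\{p\}$, and suppose $\Delta_2$ is orthogonal to $L_z$ for some $z\notin B$. Then $r\cdot f_x(z)=\pm\, p\cdot f_x(z)$ for all $x$. Let $I$ be the set of letters for which $r\cdot f_x(z)\neq p\cdot f_x(z)$. It is non-empty because the $f_x(z)$ form a basis. Summing over $x$ and using (2), we get
$$
\sum_{x\in I}p\cdot f_x(z)=0.
$$
For each $I$, the left side is a rational function of $z$ that is non-zero at $z_0$, so it has finitely many zeros. The pair $(I,z)$ determines $r$. Hence only finitely many $r$ fail at some $z\notin B$.

It remains to choose $r\ne p$ outside this finite set, with $r^\top g_zr\ne p^\top g_zp$ for all $z\in B$. This is possible since these functions of $r$ are non-constant polynomials. $\square$

### A.3 Proof

Pairing with a matrix $\Delta$ defines a map from $L$ to the trivial line bundle. For a line bundle $H$, it induces a map on global sections
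$$
\Phi(\Delta):H^0(L\otimes H)\to H^0(H),
$$
which is linear in $\Delta$.

By Lemma 1, the bundle maps defined by $\Delta_1$ and $\Delta_2$ are surjective at every point. Let $\mathcal F_1,\mathcal F_2$ be their kernels. Choose $H$ such that $H^1(\mathcal F_j\otimes H)=0$ for $j=1,2$ and the sections of $H$ have no common zero. Then $\Phi(\Delta_1)$ and $\Phi(\Delta_2)$ are surjective. Their null spaces have the same codimension $m=\dim H^0(H)\ge1$, so they have a common complement $E$.

Fix bases of $E$ and $H^0(H)$. Let $W(y,y')$ be the transpose of the matrix of $\Phi(e_ye_{y'}^\top)$ restricted to $E$, where $e_y$ is the $y$-th basis vector of $\mathbb R^q$. Since $L$ consists of symmetric matrices, $W(y,y')=W(y',y)$. By linearity, $W(p,p')$ is the transpose of $\Phi(pp'^\top)|_E$. Thus (K2) holds by the choice of $E$.

For (K1), write the channel as $K=K(z)$, with $z\notin B$. Evaluation at $z$ is a non-zero linear form $\xi$ on $H^0(H)$. Let $x\ne x'$, and let $\Delta$ be the outer product of $K(x,\cdot)$ and $K(x',\cdot)$. By (2), $\Delta$ is orthogonal to $L_z$. Every section in the image of $\Phi(\Delta)$ therefore vanishes at $z$, which means that $W(K(x,\cdot),K(x',\cdot))\xi=0$. $\square$

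## B Proof of Theorem 2

The determinant of (1) is a polynomial in the tables. We show that it is non-zero by evaluating it at one point.

### B.1 Intermediate results

The first lemma is standard, and we include its proof for completeness.

**Lemma 2.** Suppose $A$ does not d-separate $a$ and $b$. Then there are an active path $\pi$ between them and, for each collider $c$ of $\pi$, a directed path $P_c$ from $c$ to $A$, with the following properties. Each $P_c$ meets $\pi$ only at $c$ and meets $A$ only at its end, and the paths $P_c$ are pairwise disjoint.

**Proof.** Take an active path $\pi$ with the fewest colliders. Let $P_c$ be a shortest directed path from $c$ to $A$, so that it meets $A$ only at its end.

Suppose $P_c$ returns to $\pi$, for the first time at $w$. By symmetry, assume $w$ lies on the side of $b$. Replace the part of $\pi$ between $c$ and $w$ by the corresponding part of $P_c$, and call the new path $\pi'$.

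The vertex $c$ and the inserted vertices before $w$ are non-colliders of $\pi'$ outside $A$. If $w$ is a collider of $\pi'$, it has a directed path to $A$. If it is an inner non-collider of $\pi'$, it was one of $\pi$, so it is outside $A$. Hence $\pi'$ is active.

The collider $c$ has been lost, and only $w$ can have become a collider. In that case, the edge of $\pi$ at $w$ on the side of $c$ points away from $w$. By acyclicity, $\pi$ is not directed from $w$ to $c$, so it has a collider strictly between them, which is lost too. Thus $\pi'$ has fewer colliders than $\pi$, a contradiction.

Suppose now that $P_c$ and $P_{c'}$ meet, and let $w$ be the first vertex of $P_c$ on $P_{c'}$. By the above, $w\notin\pi$. Replace the part of $\pi$ between $c$ and $c'$ by $c\to\dots\to w\leftarrow\dots\leftarrow c'$. The new path is active, loses the colliders $c,c'$ and gains only $w$. This is again a contradiction. $\square$

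A *signed table* is one whose rows are real vectors summing to one. Formula (1) extends polynomially to signed tables, with expectations read as finite weighted sums.

Let $p_u,r_u$ be given by (K2). For $v\in\{a,b\}$, let $\kappa_v$ be half the difference between the largest and smallest values of $K_v(\cdot,1)$, and let $c_v$ be their average. The vector $g=e_1-c_v\mathbf 1$ satisfies $\|g\|_\infty\ge1/2$ and $\|K_vg\|_\infty=\kappa_v$. Hence
$$
\kappa_v\ge\frac1{2\|K_v^{-1}\|_\infty}>0.\tag{3}
$$

**Lemma 3.** Let $\pi$ and $(P_c)$ have the properties stated in Lemma 2, and let $U$ be the union of $A$ and the vertices of these paths. There are signed tables $(\tau^*_v)_{v\in U}$ such that, whatever the other tables,
$$
M(a,b\mid A)=2\kappa_a\kappa_b\bigotimes_{u\in A}Q_u.\tag{4}
$$
Here $Q_u=\frac14\big(W_u(p_u,p_u)-W_u(r_u,r_u)\big)$ if $u$ is the end of some $P_c$, and $Q_u=W_u(p_u,p_u)$ otherwise. Each row of $\tau_v^*$ is a probability vector, $p_vK_v^{-1}$ or $r_vK_v^{-1}$.

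**Proof.** Each vertex of $U\setminus A$ uses two of its letters to encode a sign. For $v\in\{a,b\}$, the sign $+1$ is encoded by a letter maximizing $K_v(\cdot,1)$, and $-1$ by a letter minimizing it. Define the tables as follows.

- A vertex of $\pi$ with no incoming edge of $\pi$ draws a uniform sign.
- Every other vertex of $\pi$ that is not a collider copies its parent on $\pi$.
- At a collider $c$, the product $s_c$ of the signs of its two parents on $\pi$ is formed and copied along $P_c$. The end $u$ of $P_c$, possibly $c$ itself, does not store this sign. It uses the row $p_uK_u^{-1}$ if $s_c=1$ and the row $r_uK_u^{-1}$ if $s_c=-1$.
- Every other $u\in A$ ignores its parents and uses the row $p_uK_u^{-1}$.

These rows sum to one because $K_u^{-1}\mathbf 1=\mathbf 1$. They give $Y_u$ the signed law $p_u$ or $r_u$. The rules are compatible because the paths are disjoint and no vertex of $A$ is used as a parent. They involve only vertices of $U$, so summing out the other variables in reverse topological order removes all other tables.

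If $\pi$ has $k$ colliders, they cut it into $k+1$ segments, which carry independent uniform signs. Therefore the sign $\epsilon$ of $a$ and the signs $s_c$ are independent and uniform. The sign of $b$ is $\epsilon s$, where $s=\prod_cs_c$.

Given the signs of both copies, the mean of $D_aD_b$ is
$$
\kappa_a\kappa_b(\epsilon-\epsilon')(\epsilon s-\epsilon's')=\kappa_a\kappa_b(1-\epsilon\epsilon')(s+s').
$$
The records $Y_A,Y'_A$ do not depend on $\epsilon,\epsilon'$. Averaging over these two signs and using the symmetry between the copies, we get
$$
M(a,b\mid A)=2\kappa_a\kappa_b\,\mathbb E\Big[\prod_cs_c\bigotimes_{u\in A}W_u(Y_u,Y'_u)\Big].
$$
This expectation factorizes over $u$. If $u$ is the end of some $P_c$, its factor is
$$
\tfrac14\big(W_u(p_u,p_u)+W_u(p_u,r_u)-W_u(r_u,p_u)-W_u(r_u,r_u)\big)=Q_u.
$$
Otherwise its factor is $W_u(p_u,p_u)$. $\square$

### B.2 Proof

If $A$ d-separates $a$ and $b$, the determinant vanishes by Proposition 1.

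Otherwise Lemmas 2 and 3 apply, and the matrix (4) is invertible by (3) and (K2). Thus $\det M(a,b\mid A)$ is a non-zero polynomial on the affine space of signed tables, and its zero set is null. The true tables form a subset of this space with non-empty interior. A union over the finitely many triples $(a,b,A)$ completes the proof. $\square$

## C Proof of Theorem 3

### C.1 Preliminary results

We use the inequality of Brudnyi and Ganzburg [4]. Let $g$ be a real polynomial of degree at most $D$, let $\mathcal B\subset\mathbb R^k$ be a convex body, and let $E\subset\mathcal B$ have positive measure. Then
$$
\sup_{\mathcal B}|g|\le\big(4k\,|\mathcal B|/|E|\big)^D\sup_E|g|.\tag{5}
$$

Parametrize a signed table by dropping the last entry of each row, which leaves $k\le q^{d+1}$ coordinates. In the setting of (ii), we have $\|pK_u^{-1}\|_1\le\|p\|_1/\theta$. The true tables and those of Lemma 3 therefore lie in a cube $\mathcal B=[-R,R]^k$, where $R$ depends only on $\theta$ and the list of kernels.

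**Lemma 4.** Let $\tau$ be a $\rho$-smooth table, let $\tau^*\in\mathcal B$, and let $g$ be a complex polynomial of degree at most $D$, with $D\ge1$. Then
$$
\mathbb E\,|g(\tau)|^{-1/(2D)}\le C_1\,|g(\tau^*)|^{-1/(2D)},
$$
where $C_1\ge1$ depends only on $d,q,\rho,R$.

**Proof.** We may assume $g(\tau^*)\ne0$ and rescale so that $g(\tau^*)=1$. Apply (5) to the real part of $g$, whose supremum on $\mathcal B$ is at least one. It shows that the set $\{|g|\le\varepsilon\}\cap\mathcal B$ has measure at most $4k|\mathcal B|\varepsilon^{1/D}$.

Since the density of $\tau$ is bounded, $\mathbb P(|g(\tau)|\le\varepsilon)\le C_0\varepsilon^{1/D}$, with $C_0$ depending only on $d,q,\rho,R$. Thus $\mathbb P(|g(\tau)|^{-1/(2D)}\ge x)\le C_0x^{-2}$, and integrating over $x$ gives the result with $C_1=1+C_0$. $\square$

### C.2 Proof

(i) There are at most $n^{d+2}$ triples. By Proposition 2, with probability at least $1-\delta$, every estimated singular value is within $\eta$ of the true one. The condition on $t$ gives $2\eta<\gamma$. On this event, step 1 accepts every d-separating set it examines, by Proposition 1, and accepts no set that forms a short triple.

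Adjacent vertices are therefore joined. Non-adjacent vertices are d-separated by the parents of whichever comes later in a topological order, so they are not joined.

Now consider a path $a-c-b$ with $a,b$ non-adjacent. The triple $(a,b,A_{ab})$ is not short. Hence $c\in A_{ab}$ if $c$ is a non-collider, and $c\notin A_{ab}$ if $c$ is a collider. So step 2 is correct.

(ii) Fix a short triple. Its defining path has the properties of Lemma 2, with $P_c$ of length zero if there is a collider. Lemma 3 thus applies with $|U|\le d+3$.

The law of $Y$ is affine in each table, so $\det M$ has degree at most $2N$ in each table. Apply Lemma 4 with $D=2N$ to the tables of $U$, one at a time and conditionally on all the others. Each application replaces one $\tau_v$ by $\tau_v^*$. We obtain
$$
\mathbb E\,|\det M|^{-1/(4N)}\le C_1^{d+3}\,|\det M^*|^{-1/(4N)},
$$
where $M^*$ is the matrix (4), which does not depend on the tables outside $U$.

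By (3), $\kappa_a,\kappa_b\ge\theta/2$, and the factors $Q_u$ come from a finite list of invertible matrices. The right side is therefore at most a constant $C$ of the stated form.

All singular values of $M$ are at most one, so $\sigma(M)\ge|\det M|$. Markov's inequality gives $\mathbb P(\sigma(M)\le\varepsilon)\le C\varepsilon^{1/(4N)}$, and a union bound over short triples proves the claim. $\square$

Corollary 2 follows by taking $\varepsilon=(\delta/(Cn^{d+2}))^{4N}$ in (ii) and applying (i).

## D Proof of Theorem 4

A semialgebraic subset of the plane with empty interior has dimension at most one. If no family has an interior point, Theorems 1 and 2 therefore apply. We let $\Psi$ return the class whose d-separations are the triples with $\det M(a,b\mid A)=0$, and a fixed class if there is none. This map is Borel.

Conversely, suppose $\mathcal C_u$ has an interior point $\mu^*$ and that a map $\Psi$ exists. Fix the channels of all other variables, and pick two other vertices $a,b$. Let $G$ have only the edges $u\to a$ and $u\to b$, and let $G'$ have the additional edge $a\to b$. These graphs are not Markov equivalent.

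Under both graphs, the records of the remaining $n-3$ variables are independent bits, independent of $(Y_u,Y_a,Y_b)$. Their means are invertible affine functions of their tables. Let $\mathcal P$ be the manifold of positive laws of this form, which has dimension $7+(n-3)$.

*The graph $G$.* We use the classical moment parametrization of a latent class model with three indicators [9, 23]. Regard both the tables and the channel of $u$ as parameters. Let $\omega=\mathbb P(X_u=1)$ and, for $v\in\{u,a,b\}$, put
$$
\lambda_v=\sqrt{\omega(1-\omega)}\,\big(\mathbb E[Y_v\mid X_u=1]-\mathbb E[Y_v\mid X_u=0]\big),\qquad
\zeta=\frac{1-2\omega}{\sqrt{\omega(1-\omega)}}.
$$
The three means $\mathbb E Y_v$, the three numbers $\lambda_v$ and $\zeta$ are smooth coordinates for the five table entries of $u,a,b$ and the two entries of the channel of $u$.

Since $Y_u,Y_a,Y_b$ are independent given $X_u$, their covariances and their mixed third central moment are
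$$
\lambda_u\lambda_a,\qquad\lambda_u\lambda_b,\qquad\lambda_a\lambda_b,\qquad\zeta\lambda_u\lambda_a\lambda_b.
$$
Together with the means, these four moments are coordinates for the law of three bits. The Jacobian of this change of variables is $\pm2(\lambda_u\lambda_a\lambda_b)^2$.

Choose positive tables with $\lambda_a\lambda_b\ne0$, and the channel $\mu^*$, for which $\lambda_u\neq0$. Let $P^*$ be the resulting law of $Y$. A neighbourhood of this parameter, with channels in $\mathcal C_u$, is mapped diffeomorphically onto a neighbourhood of $P^*$ in $\mathcal P$. By Fubini's theorem, $\Psi$ returns the class of $G$ almost everywhere on that neighbourhood.

*The graph $G'$.* Keep the channel of $u$ equal to $\mu^*$. The positive tables of $G'$ parametrize all positive laws of $(X_u,X_a,X_b)$ diffeomorphically, and the channels act on these laws by an invertible linear map. The positive tables of $G'$ are therefore mapped diffeomorphically onto an open subset of $\mathcal P$ containing $P^*$. On this set, $\Psi$ returns the class of $G'$ almost everywhere.

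The two conclusions contradict each other near $P^*$. $\square$
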